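# The Price of Weak Dissipativity in Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamed Langevin algorithms are designed for potentials $u$ on $\mathbb R^d$ that are weakly dissipative, $x\cdot\nabla u(x)\ge A|x|^a-b$, and whose Hessian may grow like $|x|^{p-2}$. Their guarantees involve a Poincaré constant, which these conditions make positive but leave unquantified. We determine the cost of sampling from this class. For $a<p$, the worst inverse Poincaré constant is $d^{(1/a-1/p)d}e^{O(d)}$. The two tamed schemes of Lytras and Mertikopoulos need $d^{(1/a-1/p-o(1))d}$ iterations in the worst case, for every step-size $\lambda\le1$. The optimal query complexity is strictly smaller, and equals $d^{\frac{p-a}{a(p+2)}d}e^{O(d)}$ both for constant accuracy and for exact sampling. For $2$-dissipative potentials with $\nabla^2u\succeq-KI$, the worst inverse Poincaré constant is $(1+K/A)^{(d+b)/2}$ up to polynomial factors, whereas the query complexity is $(1+K/A)^{d/4}$ up to a factor $C^d$ with $C$ absolute.

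## 1. Introduction

A standard way to sample from $\pi\propto e^{-u}$ on $\mathbb R^d$ is to discretize the Langevin equation
$$dX_t=-\nabla u(X_t)\,dt+\sqrt2\,dB_t .$$
If $\nabla u$ grows superlinearly, the Euler scheme is unstable. Taming restores stability by damping the drift far from the origin [3].

Lytras and Mertikopoulos [9] extended this approach in two directions. They allow any dissipativity exponent $a\ge1$, and they use a regularized scheme to dispense with a constant lower bound on $\nabla^2u$. Their bounds depend polynomially on $d$ and on $1/C_{\rm PI}$, where $C_{\rm PI}$ is the spectral gap of $\pi$. They contrast this with earlier constants of size $\exp(O(d))$, and they observe that weak dissipativity already implies $C_{\rm PI}>0$.

**Contributions in the context of related work.** That observation means that the drift conditions of [9] define a sampling problem of their own. We ask:

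> *What is the worst-case cost of the tamed schemes under these conditions, and by how much can any other algorithm reduce it?*

Table 1 summarizes the answers. Each of the two relaxations in [9] makes the problem superexponential for every algorithm. The tamed schemes are nevertheless far from optimal: for weakly convex potentials with $a<2$, they need essentially the square of the optimal number of queries, or more.

| Class | Worst $1/C_{\rm PI}$ | Tamed schemes | Optimal sampler |
|---|---|---|---|
| $1$-dissipative, weakly convex | $1/2$ | $\ge1/2$ | $1/4$ |
| $2$-dissipative, quartic growth | $1/4$ | $\ge1/4$ | $1/6$ |
| $1\le a\le2$, $a<p$ | $\frac1a-\frac1p$ | $\ge\frac1a-\frac1p$ | $\frac{p-a}{a(p+2)}$ |

*Table 1. An entry $c$ stands for $d^{(c+o(1))d}$.*

The usual estimate of $C_{\rm PI}$ combines a Lyapunov function with the oscillation of $u$ on a ball [2]. For Hessians of order $|x|^{p-2}$, it gives $1/C_{\rm PI}\le\exp(O(d^{p/a}))$. For $L$-smooth, $2$-dissipative potentials, Raginsky, Rakhlin and Telgarsky [14] obtain in this way an exponent of order $(d+b)L/A$. We replace it by the sharp $\frac12(d+b)\log(1+K/A)$, where $K\le L$ bounds only the negative curvature. The stronger condition of strong convexity outside a fixed ball permits sampling in polynomial time [11]. Later work on taming [10] and on sampling under functional inequalities [6] takes the isoperimetric constant as an input.

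The closest query bounds are those of He and Zhang [7], who extend the hidden-mode argument of [8]. For $L$-smooth potentials with second moment $M$, they prove that accuracy $\varepsilon$ costs $(LM/d\varepsilon)^{\Theta(d)}$ queries, with exponent essentially $d/2$ in the lower bound. Their hidden wells lie behind radial barriers that dissipativity with fixed $b$ forbids, and their upper bound needs a Lipschitz gradient. In the quadratic case, we find that dissipativity lowers the exponent to $d/4$ and removes the dependence on $\varepsilon$.

Geometrically, the closest work is that of Chandrasekaran, Dadush and Vempala [4] on star-shaped bodies. Their extremal example consists of two glued cones squeezed onto their axis. Our extremal potentials for $C_{\rm PI}$ adapt this picture to a curvature constraint.

## 2. Setup and blanket assumptions

### 2.1. Notational conventions

We write $|\cdot|$ for the Euclidean norm and for volume, $\|\cdot\|$ for the operator norm, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The constant $C_{\rm PI}$ is the largest one for which $C_{\rm PI}\operatorname{Var}_\pi f\le\int|\nabla f|^2d\pi$ for all $f$.

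Asymptotic notation refers to $d\to\infty$ with the parameters of the class fixed. The threshold implicit in "large $d$" may depend on these parameters, and $\tilde O$ hides powers of $\log d$. Algorithms may be randomized and adaptive, and only their queries are counted.

### 2.2. Blanket assumptions

Fix $p\ge2$, $1\le a\le p$ and $A,b,K>0$, and set $\Phi(r)=\frac Kp(\langle r\rangle^p-1)$. Let $\mathcal U_d$ be the class of $u\in C^2(\mathbb R^d)$ such that
$$x\cdot\nabla u(x)\ge A|x|^a-b\quad\text{for all }x,\tag{WD}$$
$$x\mapsto u(x)+\Phi(|x|)\quad\text{is convex}.\tag{WC$_p$}$$

The Hessian of $\Phi(|x|)$ has eigenvalues between $K\langle x\rangle^{p-2}$ and $(p-1)K\langle x\rangle^{p-2}$. Thus (WC$_2$) is the weak convexity condition $\nabla^2u\succeq-KI$ of [9]. The polynomial Lipschitz condition of [9],
$$|\nabla u(x)-\nabla u(y)|\le L'(1+|x|+|y|)^{l'}|x-y|,$$
implies (WC$_p$) with $p=l'+2$ and $K=5^{l'/2}L'$.

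A family of potentials in $\bigcup_d\mathcal U_d$ is *regular* if its members are smooth and satisfy
$$\|\nabla^ju(x)\|\le C_j\langle x\rangle^{m_j}\quad(j\ge1),\qquad m_1=p-1,\quad m_2=p-2,$$
with $C_j,m_j$ independent of $u$ and $d$. Such a family satisfies the drift assumptions of [9] with dimension-free constants, including the Jacobian growth condition up to any fixed order.

Our results are expressed through two radii. Put $n=d-1+b$, and define $0<r_0<R$ by
$$AR^a=n,\qquad r_0\Phi'(r_0)+Ar_0^a=n.$$
Set
$$\Lambda=R/r_0,\qquad S=\Lambda^{p/(p+2)}.$$
We always have $r_0\asymp d^{1/p}$ and $\Lambda\asymp d^{1/a-1/p}$. If $a=p=2$, then $\Lambda^2=1+K/A$.

### 2.3. The failure of exponential bounds

Write $x=(x_1,y)$ and consider the $2$-dissipative quartic polynomial
$$u(x)=\tfrac12|x|^2+(x_1^2-|y|^2)^2.$$
On the slab $|x_1|\le1$ we have $u\ge|y|^4/2-1$. On the set where $\sqrt d\le|x_1|\le\sqrt d+1$ and $\big||y|-|x_1|\big|\le1$, we have $u=O(d)$.

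In units of the area of $\mathbb S^{d-2}$, the integral of $e^{-u}$ is therefore at most $d^{d/4}e^{O(d)}$ on the first set and at least $d^{d/2}e^{-O(d)}$ on the second. Testing with $x_1$ clipped to $[-1,1]$ gives $1/C_{\rm PI}\ge d^{d/4}e^{-O(d)}$. The potential has a single critical point, so the obstruction is purely entropic.

## 3. Tamed schemes and main results

### 3.1. The optimal sampler

**Theorem 1.** *There is a constant $C$, depending only on $p$, such that the following hold for every fixed $G$ and all large $d$.*

*(a) There is an algorithm that returns an exact sample from $\pi$ for every $u\in\mathcal U_d$ with $|\nabla u|\le G$ on the unit ball. It makes at most $(CS)^d$ queries to $(u,\nabla u)$ in expectation.*

*(b) If $S\ge C$, there is a regular family on which this is sharp. Any algorithm making at most $(S/C)^d$ expected queries on each $d$-dimensional member has total variation error at least $1/2$ on one of them. This holds even if a query returns all derivatives of $u$.*

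In the range $a\le2$, complexity $\exp(O(d))$ is thus attainable if and only if $a=p=2$.

### 3.2. The Poincaré constant

Let $W(r)=Ar^a/a-n\log r$ and $B=\Phi(r_0)+W(r_0)-W(R)$. Since $0\le\Phi(r_0)\le n$, we have $|B-n\log\Lambda|\le n$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $d\ge3$ and all values of the parameters,*
$$\frac{r_0Re^B}{ae^4n^3}\ \le\ \sup_{u\in\mathcal U_d}\frac1{C_{\rm PI}}\ \le\ Cn\,r_0Re^B .$$
*Moreover, if $\Lambda\ge C$ and $d$ is large, then $1/C_{\rm PI}\ge(\Lambda/C)^d$ for a member of a regular family.*

For $a=p=2$, the central quantity is
$$r_0Re^B=\frac nA\Big(1+\frac KA\Big)^{(d+b-2)/2}.$$
The two-sided estimate is non-asymptotic, so it also covers the low-temperature regime $b\gg d$ of [14].

### 3.3. The tamed schemes

Both algorithms of [9] have the form
$$\theta_{k+1}=\theta_k-\lambda h_\lambda(\theta_k)+\sqrt{2\lambda}\,\xi_{k+1},\tag{T}$$
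where the $\xi_k$ are independent standard Gaussian vectors and
$$h_\lambda(x)=w\nabla u(x)+(1-w)\Big(A\langle x\rangle^{a-2}x+c_*\sqrt\lambda\,\frac x{|x|}\Big),\qquad w=\frac1{1+\sqrt\lambda|x|^m}.$$
In the notation of [9], wd-TULA is the case $(m,c_*)=(2l,0)$ and reg-TULA is the case $(m,c_*)=(2r+1,2r+2)$. We assume $m\ge p-1$, so that the taming matches gradients of order $|x|^{p-1}$.

**Theorem 3.** *Let $1\le a\le2$, $a<p$, $m\ge p-1$, $c_*\ge0$ and $0<\eta<1$. There is a regular family with the following property for all large $d$. For every $\lambda\in(0,1]$ and every*
$$k\le d^{(1/a-1/p-\eta)d},$$
*the scheme (T) started from $\theta_0\sim\mathcal N(0,I)$ satisfies $\|\mathrm{Law}(\theta_k)-\pi\|_{\rm TV}\ge1/2$ for some member of the family.*

Here $\lambda$ and $k$ are chosen for the class, and the bad member may depend on them. We do not prove a matching upper bound for (T).

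## 4. Proof outline and technical innovations

**The optimal sampler.** Under (WC$_p$), about $(r/r_0)^{pd/2}$ queries suffice to learn a good upper envelope of $e^{-u}$ on the ball of radius $r$. By (WD), dilations of this envelope dominate $e^{-u}$ everywhere, at a cost of about $(R/r)^d$ in rejection sampling. The two costs balance at $r=R/S$.

For the lower bound, we hide almost all the mass in a cone of aperture about $1/S$. The difficulty is to hide it without a radial barrier and without excess negative curvature. We do this by composing a convex profile with a slightly perturbed Euclidean norm.

**The Poincaré constant.** On the ball of radius $r_0$, the density is within a factor $e^{\Phi(r_0)}$ of a log-concave one. A Hardy inequality on each ray transfers the resulting Poincaré inequality to the whole space, at cost about $e^{W(r_0)-W(R)}$. The norm construction, applied to a thin cylinder, shows that both losses can occur together.

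**The tamed schemes.** With a large step-size, taming removes too much of the drift, and the chain settles at the wrong radius. With a small step-size, we surround the mass by an angular wall. The chain can pass this wall only near the origin, which it leaves quickly and takes about $\Lambda^d$ steps to revisit.

## Appendix A. Preliminary steps and lemmas

### A.1. Two elementary estimates

Integrating (WD) along a ray gives
$$u(x)\ge u(tx)+\frac Aa\big(|x|^a-|tx|^a\big)+b\log t\qquad(0<t\le1).\tag{A.1}$$

The distance from a uniform point of $\mathbb S^{d-1}$ to a fixed line through the origin has density proportional to $t^{d-2}(1-t^2)^{-1/2}$. Its distribution function $\sigma$ therefore satisfies
$$t^{d-1}/(2d)\le\sigma(t)\le t^{d-1}.\tag{A.2}$$

By the *mass* of a set we mean the integral of $e^{-u}$ over it, divided by the area of $\mathbb S^{d-1}$.

### A.2. Potentials built from norms

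Let $T$ be a random variable with a smooth even density supported in $[-1,1]$. For $\delta\ge0$, put $\chi_\delta(t)=\mathbb E(t+\delta T)_+$. Then $\chi_\delta(t)\ge t_+$, with equality for $|t|\ge\delta$. For $\delta>0$, the function $\chi_\delta$ is smooth and $0\le\chi_\delta'\le1$. Define
$$F_\delta(r)=\int_0^r\chi_\delta\big(\Phi'(s)+As^{a-1}-b/s\big)\,ds .$$
This function is convex and nondecreasing, and it vanishes near $0$. For large $r$, the difference $F_\delta-\Phi$ equals $Ar^a/a-b\log r$ plus a constant.

**Lemma A.1.** *Let $\delta>0$, and let $N\ge|\cdot|$ be a norm that is smooth off the origin. Let $\Gamma$ be smooth and vanish near $0$, with $\Gamma$ and $F_\delta-\Gamma$ both convex and nondecreasing. Then*
$$u(x)=F_\delta(|x|)-\Phi(|x|)+\Gamma(N(x))-\Gamma(|x|)$$
*is smooth and belongs to $\mathcal U_d$.*

*Proof.* Smoothness follows because $F_\delta$ and $\Gamma$ vanish near $0$. The function $u+\Phi(|x|)=(F_\delta-\Gamma)(|x|)+\Gamma(N)$ is convex. With $r=|x|$,
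$$x\cdot\nabla u=r(F_\delta'-\Phi')(r)+N\Gamma'(N)-r\Gamma'(r)\ge Ar^a-b,$$
because $t\Gamma'(t)$ is nondecreasing. ∎

### A.3. Hiding a cone

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[1,\infty)$. For a unit vector $\omega$ and $0<\varphi\le1/2$, put $y=x-(x\cdot\omega)\omega$ and
$$z(x)=\zeta\Big(\frac{|y|^2}{\varphi^2|x|^2}\Big),\qquad N(x)=|x|\sqrt{1+c_0\varphi^2z(x)} .$$
The chain rule gives $\|\nabla^jz\|\le C_j(\varphi|x|)^{-j}$, with $C_j$ depending only on $j$. Hence the Hessian of $\varphi^2|x|^2z$ is bounded by an absolute constant. For a small absolute $c_0\in(0,1]$, the function $N^2$ is thus convex, and $N$ is a norm.

Write $F=F_1$ and
$$\Gamma(r)=\int_0^r\chi_1\big(F'(s)-F'(r_0)-1\big)\,ds .$$
Then $\Gamma=0$ on $[0,r_0]$ and $0\le\Gamma''\le F''$, so Lemma A.1 yields a potential $u_\omega\in\mathcal U_d$. Let
$$\mathcal C_\omega=\{x\ne0:|y|\le\varphi|x|\}.$$
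Near every point outside $\mathcal C_\omega$, including the origin, $u_\omega$ agrees with a radial function $u_\infty$ that does not depend on $\omega$.

**Lemma A.2.** *The potentials $u_\omega$ with $\varphi\ge\min\{1/S,1/2\}$ form a regular family. There is an absolute $C_0$ such that, for $\Lambda\ge2$ and large $d$,*
$$\int_{\mathbb R^d\setminus\mathcal C_\omega}(1+|x|^{-2})\,d\pi=O\bigg(\Big(\frac{6C_0}{\Lambda\varphi^{(p+2)/p}}\Big)^d\bigg).$$

*Proof.* We have $|\nabla N|=O(1)$ and $\|\nabla^jN\|=O(\varphi^{2-j}|x|^{1-j})$ for $j\ge2$. We also have $F^{(j)}=O(\langle r\rangle^{p-j})$, $\Gamma'\le F'$ and $\Gamma''\le F''$. This gives the required bounds on $\nabla u_\omega$ and $\nabla^2u_\omega$.

The higher derivatives of $\Gamma$ grow polynomially, uniformly in $d$. The terms involving $\Gamma$ vanish for $|x|\le r_0/2$, and elsewhere $1/\varphi=O(d)=O(|x|^p)$. This proves regularity.

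On the cone $|y|\le\varphi|x|/2$ we have $u_\omega=(F-\Phi)(|x|)$, which is at most $n+O(1)$ for $|x|\le R$. By (A.2) and $2e<6$, the total mass is at least $(\varphi R/6)^d$ for large $d$.

Since $\Lambda\ge2$, we have $Ar_0^a\le n/2$, and hence $Kr_0^p\ge d/3$ for large $d$. For $r\ge3r_0$,
$$\Gamma'(r)\ge\Phi'(r)-\Phi'(r_0)-1\ge Kr^{p-1}/2 .$$
Outside $\mathcal C_\omega$ we have $N\ge(1+c_0\varphi^2/3)r$, where $r=|x|$. For $r\ge3r_0$, it follows that
$$\Gamma(N)-\Gamma(r)\ge\frac{c_0\varphi^2}{18}\,d\,(r/r_0)^p .$$

Put $C_0=\sqrt{18/c_0}$ and $r_\varphi=C_0r_0\varphi^{-2/p}\ge3r_0$. The function $F-\Phi$ is bounded below, so everywhere outside $\mathcal C_\omega$,
$$u_\omega\ge d(r/r_\varphi-1)-O(1).$$
Using $te^{1-t}\le1$, we obtain
$$\int_0^\infty(1+r^{-2})r^{d-1}e^{-d(r/r_\varphi-1)}dr=O(r_\varphi^d).$$
Dividing by $(\varphi R/6)^d$ completes the proof. ∎

### A.4. Enclosing a convex sublevel set

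The next lemma combines cutting planes with Stein's averaging argument for a large symmetric subset [15].

**Lemma A.3.** *Let $v$ be convex and $C^1$ on a known convex body $Q$, and let $E=\{x\in Q:v(x)\le j\}$. With at most $3d^2\,20^d$ queries to $(v,\nabla v)$, one can find a convex set $P$ such that*
$$E\subset P\subset Q,\qquad |P|\le8^d|E|+e^{-d^2}|Q|.$$

*Proof.* Start with $P=Q$, and repeat the following step until $|P|\le e^{-d^2}|Q|$.

Since $\int_P|P\cap(2z-P)|\,dz=2^{-d}|P|^2$, there is a $z$ for which $D=(P-z)\cap(z-P)$ has volume at least $2^{-d}|P|$. The volumetric net bound gives a set $\mathcal N\subset D/2$ of at most $5^d$ points with $D/2\subset\mathcal N+D/4$. Comparing support functions shows that $D/4\subset\operatorname{conv}\mathcal N$.

Query all points of $z+\mathcal N$. If they all lie in $E$, then $|E|\ge8^{-d}|P|$ and we stop. Otherwise, pick one of them, $y$, outside $E$. If $\nabla v(y)=0$, then $E$ is empty and we return the empty set. If not, intersect $P$ with the half-space $\{x:\nabla v(y)\cdot(x-y)\le0\}$, which contains $E$.

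This cut removes half of $y+D/2\subset P$, and hence at least a fraction $4^{-d}/2$ of $P$. There are therefore at most $2d^24^d+1$ steps. ∎

## Appendix B. Proofs for the query complexity

### B.1. Proof of Theorem 1(a)

Use one query to normalize $u(0)=0$, and let $Z=\int e^{-u}$. Then $|u|\le G$ on the unit ball. By (A.1), $u\ge-d$ everywhere when $d$ is large.

**Step 1: convex cells.** Let $r_*=R/S=r_0S^{2/p}$ and $H=(p-1)K\langle r_*\rangle^{p-2}$. On the ball of radius $r_*$ we have $\nabla^2u\succeq-HI$. Since $r^{1-p}\Phi'(r)$ is nonincreasing,
$$Hr_*^2=(p-1)r_*\Phi'(r_*)\le(p-1)S^2n .$$
Cut this ball into convex cells using a cubic grid of side $H^{-1/2}$. The cubes involved lie in the ball of radius $r_*+\sqrt{d/H}$, so their number is at most
$$(2\pi e)^{d/2}\big(1+\sqrt{Hr_*^2/d}\,\big)^d\le(C'S)^d,$$
where $C'$ depends only on $p$. On a cell $Q$ whose cube has center $c$, the function $v=u+H|x-c|^2/2$ is convex, and $0\le v-u\le d/8$.

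**Step 2: an envelope on the ball.** For each cell and each integer $j\in[-d,d^2]$, apply Lemma A.3 to $E_j=\{v\le j\}\cap Q$, and call the result $P_j$. Set
$$g_Q=e^{d/8}\Big(e^{-d^2}\mathbf 1_Q+\sum_je^{1-j}\mathbf 1_{P_j}\Big).$$
Taking $j=\lceil v(x)\rceil$ when $v(x)\le d^2$ shows that $g_Q\ge e^{-u}$ on $Q$. Since $\sum_je^{1-j}\mathbf 1_{E_j}\le5e^{-v}$,
$$\int g_Q\le e^{d/8}\Big(5\cdot8^d\int_Qe^{-u}+6e^{d-d^2}|Q|\Big).$$
Now $\sum_Q|Q|\le r_*^de^GZ$ and $r_*=O(d)$. For large $d$, the function $g=\sum_Qg_Q$ therefore dominates $e^{-u}$ on the ball and satisfies $\int g\le10^dZ$.

**Step 3: dilation.** For $k\ge1$ and $(k-1)R\le|x|<kR$, define
$$\hat g(x)=(kS)^be^{-n(k-2)}\,g\big(x/(kS)\big).$$
The point $x/(kS)$ lies in the ball of radius $r_*\le R$, and $((k-1)^a-1)/a\ge k-2$. Hence (A.1) gives $\hat g\ge e^{-u}$ on all of $\mathbb R^d$. Since $d+b=n+1$,
$$\int\hat g\le S^{d+b}e^n\sum_{k\ge1}k\,(ke^{1-k})^n\int g\le6e^n10^dS^{d+b}Z .$$

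Rejection sampling with envelope $\hat g$ is exact and uses $Z^{-1}\int\hat g$ queries in expectation. The factor $S^b$ is at most polynomial in $d$. Adding the queries of Step 2 proves the claim. ∎

### B.2. Proof of Theorem 1(b)

Take $C\ge24C_0$ and $\varphi=12C_0/S\le1/2$. Then $\Lambda\varphi^{(p+2)/p}\ge12C_0$, so Lemma A.2 gives $\pi(\mathcal C_\omega)=1-O(2^{-d})$ for the potential $u_\omega$.

Suppose that an algorithm makes at most $q=(S/C)^d$ expected queries on each $u_\omega$. Run it on $u_\infty$ for at most $8q$ queries. Record the query points, together with the output if it halts.

Let $\omega$ be uniform and independent of this run. By (A.2), the probability that some recorded point lies in $\mathcal C_\omega$ is at most $(8q+1)\varphi^{d-1}=o(1)$. If none does, the truncated run on $u_\omega$ with the same random seed is identical.

By Markov's inequality, the run on $u_\omega$ exceeds $8q$ queries with probability at most $1/8$. For some $\omega$, its output therefore lies in $\mathcal C_\omega$ with probability at most $1/8+o(1)$. ∎

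## Appendix C. Proofs for the Poincaré constant

We use two classical inequalities.

* **Payne–Weinberger** [13, 5]. A probability measure with a positive log-concave density on a ball of radius $r$ satisfies $\operatorname{Var}f\le r^2\,\mathbb E|\nabla f|^2$.
* **Muckenhoupt** [12]. For a positive continuous weight $\nu$ on $[r_0,\infty)$,
$$\int(g-g(r_0))^2\nu\le4\mathcal M\int g'^2\nu,\qquad\mathcal M=\sup_{r>r_0}\int_r^\infty\nu\int_{r_0}^r\frac1\nu .$$

### C.1. The upper bound in Theorem 2

Put $B_0=W(r_0)-W(R)$, and note that $n\ge2$. From $W(Rt)-W(R)\ge t-1-\log t$ we get
$$\int_0^\infty e^{W(R)-W}\le eR,\qquad R\le er_0e^{B_0}.\tag{C.1}$$
For $r_0\le s\le R$ we have $W(s)-W(r_0)\le n\min\{0,1-\log(s/r_0)\}$. Hence $\int_{r_0}^Re^{W-W(r_0)}\le2er_0$. Also, $W'\ge0$ beyond $R$ and $W'\ge1/R$ beyond $2R$. Thus $W(t)-W(s)\ge(t-s)/R-1$ for $R\le s\le t$.

Fix a unit vector $\omega$, and let $\nu(r)=r^{d-1}e^{-u(r\omega)}$. By (WD), $\nu e^W$ is nonincreasing. Splitting the following integral at $s=R$ gives
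$$\mathcal M\le\sup_r\iint_{r_0\le s\le r\le t}e^{W(s)-W(t)}\,ds\,dt\le2e^2r_0Re^{B_0}+eR^2\le3e^2r_0Re^{B_0}.$$

The same monotonicity gives $\int_{r_0}^\infty\nu\le eRe^{B_0}\nu(r_0)$ by (C.1), and $\nu(r)\ge\nu(r_0)(r/r_0)^n$ for $r\le r_0$. Let $g(r)=f(r\omega)$. Integrating the derivative of $g^2(r/r_0)^{n+1}$ yields
$$g(r_0)^2\nu(r_0)\le\int_0^{r_0}\Big(\frac{n+2}{r_0}g^2+r_0g'^2\Big)\nu .$$

Combine these bounds with Muckenhoupt's inequality and integrate over $\omega$. With $\mathcal E=\int|\nabla f|^2e^{-u}$ and an absolute constant $C'$, we obtain
$$\int f^2e^{-u}\le C'Re^{B_0}\Big(r_0\mathcal E+\frac n{r_0}\int_{|x|\le r_0}f^2e^{-u}\Big).$$

Subtract from $f$ its mean under the log-concave weight $e^{-u-\Phi(|x|)}$ on the ball of radius $r_0$. By the Payne–Weinberger inequality, the last integral is then at most $r_0^2e^{\Phi(r_0)}\mathcal E$. This proves the upper bound. ∎

### C.2. The lower bounds in Theorem 2

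Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. For $0<\delta\le1/2$, put $z=y/\delta$ and
$$N(x)=\mathbb E\max\{|x|,(1+\delta T)|z|\}.$$
This is a norm, and $N\ge\max\{|x|,|z|\}$. It is smooth off the origin, because it equals $|x|+|z|\chi_\delta(1-|x|/|z|)$ for $z\ne0$ and equals $|x|$ near the $s$-axis. Lemma A.1 with $\Gamma=F_\delta$ shows that
$$u_\delta=F_\delta(N)-\Phi(|x|)\in\mathcal U_d.$$

In the coordinates $(s,z)$, the potential $u_\delta$ converges pointwise to $F_0(\max\{|s|,|z|\})-\Phi(|s|)$ as $\delta\to0$. Moreover,
$$u_\delta\ge(F_0-\Phi)(N)\ge c\max\{|s|,|z|\}-c',$$
with $c,c'>0$ independent of $\delta$. By dominated convergence, the law of $s$ converges in total variation to the law with density proportional to
$$\mu(s)=e^{\Phi(|s|)}\int_0^\infty t^{d-2}e^{-F_0(\max\{|s|,t\})}\,dt .$$

Let $\mu_0=r_0^{d-1}e^{-F_0(r_0)}$. Since $r_0F_0'(r_0)=d-1$, convexity gives $F_0(t)\ge F_0(r_0)+(d-1)(t/r_0-1)$. Hence $\mu(s)\le e^{1+\Phi(|s|)}\mu_0$. As $\Phi(r_0/n)\le1$,
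$$\mu(s)\le e^2\mu_0\qquad\text{for }|s|\le r_0/n .$$

For $s\ge r_0$, restricting the integral to $t\le s$ gives
$$\mu(s)\ge\frac{s^{d-1}e^{\Phi(s)-F_0(s)}}{n}=\frac{\mu_0}n\,e^{B+W(R)-W(s)} .$$
On $[R,R+R/(an)]$ we have $W-W(R)\le n(e^{1/n}-1)\le2$.

Take $f$ to be $ns/r_0$ clipped to $[-1,1]$. This function is odd, and
$$\int f^2\mu\ge\frac{2\mu_0Re^{B-2}}{an^2},\qquad\int f'^2\mu\le\frac{2e^2n\mu_0}{r_0}.$$
The ratio is the asserted lower bound.

For the last assertion, use $u_\omega$ with $\varphi=1/2$, and take $f$ to be $2(x\cdot\omega)/|x|$ clipped to $[-1,1]$. Then $f$ is odd, $|f|=1$ on $\mathcal C_\omega$, and $|\nabla f|\le2/|x|$. By Lemma A.2, both $1-\operatorname{Var}_\pi f$ and $\int|\nabla f|^2d\pi$ are $O((24C_0/\Lambda)^d)$. It suffices to take $C\ge48C_0$. ∎

## Appendix D. Proofs for the tamed schemes

We now prove Theorem 3. Put $\ell=\log d$, $\gamma=1/a-1/p\in(0,1)$, and
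$$U(r)=\int_0^r\chi_{A/2}(As^{a-1}-b/s)\,ds .$$
For each fixed $M\ge1$, the potentials $MU(|x|)$ are convex and nonnegative, and they form a regular family. All estimates below are uniform in $\lambda$ within the case considered.

### D.1. Large step-sizes: $\sqrt\lambda R^m>\ell$

If $k\le e^d$, Theorem 1(b) applies, because $S\to\infty$. Assume therefore that $k>e^d$.

Let $R_1=(d/(4A+4c_*))^{1/a}$ and $u=MU(|x|)$. Integration by parts gives
$$d=\mathbb E_\pi[x\cdot\nabla u]\ge M(A\,\mathbb E_\pi|x|^a-b).$$
For a large fixed $M$, it follows that $\pi(|x|\le R_1/2)\ge3/4$. We show that $\mathbb P(|\theta_k|\le R_1/2)\to0$.

Suppose first that $\lambda>R_1^2/(2d)$. A centered Gaussian gives a ball the most mass when the ball is centered [1]. Conditioning on $\theta_{k-1}$ thus bounds the probability by $\mathbb P(|\xi_k|\le\sqrt d/2)\to0$.

Now suppose that $\lambda\le R_1^2/(2d)$. For each fixed $t>0$, the weight $w$ tends to $0$ uniformly on $|x|\ge tR$. Since $a\le2$, for large $d$ we get
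$$x\cdot h_\lambda(x)\le\big(O(w)+A+c_*\big)(1+|x|^a)\le\frac d2\max\{1,|x|^2/R_1^2\}.$$
Hence $y=x-\lambda h_\lambda(x)$ satisfies $|y|^2\ge|x|^2-\lambda d$ if $|x|\le R_1$, and $|y|^2\ge R_1^2/2$ otherwise.

Let $V(x)=e^{-\kappa|x|^2}$ with $\kappa=\sqrt d/R_1^2$, so that $4\kappa\lambda\le2/\sqrt d$. Treating the two ranges of $|x|$ separately gives
$$\mathbb EV(y+\sqrt{2\lambda}\,\xi)=(1+4\kappa\lambda)^{-d/2}e^{-\kappa|y|^2/(1+4\kappa\lambda)}\le e^{-\kappa\lambda d/2}V(x)+e^{-\sqrt d/3}.$$
Since $\kappa\lambda d\ge d^{-O(1)}$ and $k>e^d$, iteration gives $\mathbb EV(\theta_k)\le d^{O(1)}e^{-\sqrt d/3}$. On the ball $|x|\le R_1/2$ we have $V\ge e^{-\sqrt d/4}$, so Markov's inequality completes this case.

### D.2. Small step-sizes: $\sqrt\lambda R^m\le\ell$

**Step 1: the potential.** Define
$$H=d\ell^{2m+4},\qquad r_1=(H\ell)^{1/p},\qquad r_2=r_1\sqrt{H\ell/d},\qquad R_2=R\ell^2,$$
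$$\rho(x)=\sqrt{r_1^2+|x|^2},\qquad s(x)=x_1/\rho(x).$$
Note that $r_1\ll r_2=\tilde O(d^{1/p})\ll R$. Fix bounded, nonnegative, smooth functions with the following properties:

* $\zeta_1$ is nondecreasing, vanishes on $(-\infty,1/4]$, and has $\zeta_1'\ge1$ on $[1/3,1/2]$;
* $\zeta_2$ is nondecreasing, vanishes on $[0,2]$, and equals $1$ on $[3,\infty)$;
* $\zeta_3$ equals $1$ on $[-1,0.6]$ and vanishes on $[0.7,1]$.

For a constant $M$ chosen below, set
$$u(x)=U(|x|)+\Big[H\zeta_1(s(x))+M|x|^a\zeta_2(|x|/r_1)\Big]\,\zeta_3(x_1/|x|).$$
Since $x\cdot\nabla s=sr_1^2/\rho^2$, the added term is nondecreasing along rays, so (WD) holds. This term is supported in $|x|\ge r_1/4$, where its $j$-th derivative is
$$O\big((H+|x|^a)|x|^{-j}\big)=o(|x|^{p-j}).$$
For large $d$, condition (WC$_p$) therefore holds, and the family is regular.

Consider the open sets
$$\Omega_1=\{s<1/4,\ \rho<3r_2\},\qquad\Omega_2=\{s<1/2,\ r_2<\rho<R_2\},\qquad\Omega=\Omega_1\cup\Omega_2 .$$
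At a point of $\Omega$ with $|x|\le2r_1$, the bracket vanishes. At any other point of $\Omega$, we have $x_1/|x|\le\sqrt5/4<0.6$. Thus the factor $\zeta_3$ can be omitted on $\Omega$.

It follows that the mass of $\Omega$ is at most $(3r_1)^d+(d/M)^{d/a}$. On the cone $x_1\ge0.7|x|$ we have $u=U(|x|)$, so by (A.2) this cone has mass at least $(R/4)^d$ for large $d$. For a large fixed $M$, we conclude that $\pi(\Omega)\to0$. It remains to prove that $\mathbb P(\theta_k\in\Omega)\to1$.

On $\Omega$, the drift has the form
$$h_\lambda(x)=\beta(|x|)\,x+wH\zeta_1'(s)\nabla s,\tag{D.1}$$
where $\beta\ge0$, $\beta|x|=O(\langle x\rangle^{a-1})$ and $\beta|x|^2\ge A|x|^a-O(1)$. In particular, $|h_\lambda|=\tilde O(d/\rho)$ there. We also have $w\ge1/(1+\ell^{2m+1})$ on $\Omega$, so $wH\ge d\ell^2$.

**Step 2: an escape estimate.** Kill the chain at the first step with $|\xi|>\sqrt d\,\ell$. This happens within $k$ steps with probability at most $ke^{-d\ell^2/4}=o(1)$. Let $\mathsf P$ be the transition operator of the killed chain, and write
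$$\mathcal A\psi=\Delta\psi+|\nabla\psi|^2-h_\lambda\cdot\nabla\psi .$$

**Lemma D.1.** *Suppose that $\|\nabla^j\psi\|=\tilde O(d\rho^{-j})$ for $j=1,2,3$ on $\{\rho\le2R_2\}$. Then, uniformly on $\Omega$,*
$$\mathsf Pe^\psi\le\exp\big(\psi+\lambda\mathcal A\psi+o(\lambda d^2/\rho^2)\big).\tag{D.2}$$
*Suppose also that $\mathcal A\psi\le-cd^2/\rho^2$ on $\Omega_i\cap\{\psi\ge-\tau\}$ for a fixed $c>0$. Then the killed chain started at $x\in\Omega_i$ first leaves $\Omega_i$ within $t$ steps, at a point where $\psi\ge0$, with probability at most*
$$e^{\psi(x)}+t\lambda d^3e^{-\tau}.$$

*Proof.* Put $\epsilon=\sqrt\lambda\,d/\rho(x)$. Since $m\ge p-1$,
$$\epsilon\le\frac{\ell d}{R^mr_1}=\tilde O\big(d^{-(p-1)\gamma}\big).$$
For a surviving step $z=\sqrt{2\lambda}\,\xi-\lambda h_\lambda(x)$, the noise has size $\tilde O(\rho\epsilon/\sqrt d)$ and the drift has size $\tilde O(\rho\epsilon^2/d)$. So $\rho$ changes by a factor $1+o(1)$ along the step. With $g=\nabla\psi(x)$ and $\Sigma=\nabla^2\psi(x)$, Taylor's formula gives
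$$\psi(x+z)-\psi(x)=g\cdot z+\lambda\,\xi\cdot\Sigma\xi+\tilde O(\epsilon^3).$$
Since $\lambda\|\Sigma\|=\tilde O(\epsilon^2/d)$, the Gaussian integral over all $\xi$ is
$$\mathbb Ee^{\sqrt{2\lambda}\,g\cdot\xi+\lambda\xi\cdot\Sigma\xi}=\frac{e^{\lambda g\cdot(I-2\lambda\Sigma)^{-1}g}}{\sqrt{\det(I-2\lambda\Sigma)}}=e^{\lambda\operatorname{tr}\Sigma+\lambda|g|^2+\tilde O(\epsilon^4)} .$$
Both error terms are $o(\epsilon^2)$, which proves (D.2).

Throughout $\Omega$ we have $\lambda|\mathcal A\psi|=\tilde O(\epsilon^2)=o(1)$. Considering $\psi\ge-\tau$ and $\psi<-\tau$ separately, we get $\mathsf Pe^\psi\le e^\psi+\lambda d^3e^{-\tau}$ on $\Omega_i$. Sum this inequality up to the exit time or time $t$, whichever is earlier, and apply Markov's inequality. ∎

**Step 3: four test functions.** Let $q=(1-\eta)d$, and define
$$\psi_1=\frac d{16}\Big(s-\frac14\Big),\qquad\psi_2=d\ell^2\Big(s-\frac12\Big),\qquad\psi_3=\frac d{4R}(\rho-R_2),\qquad\psi_4=q\log\frac{r_2}\rho .$$
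All four satisfy the derivative bounds of Lemma D.1.

For $s\ge0$, direct differentiation gives $\Delta s\le-(d-1)s/\rho^2$ and $|\nabla s|\le1/\rho$. By (D.1), on $\Omega\cap\{s\ge0\}$ and for $J>0$,
$$\mathcal A(Js)\le\frac J{\rho^2}\Big(-(d-1)s+\big(J-wH\zeta_1'(s)\big)_+\Big).$$
The lemma therefore applies to $\psi_1$ on $\Omega_1$ with $\tau_1=d/128$, which corresponds to $s\ge1/8$. It also applies to $\psi_2$ on $\Omega_2$ with $\tau_2=d\ell^2/6$, which corresponds to $s\ge1/3$.

For $\rho\ge4R$, (D.1) gives $x\cdot h_\lambda/\rho\ge(1-o(1))d/R$. Consequently,
$$\mathcal A\psi_3\le\frac d{4R}\Big(\frac d\rho+\frac d{4R}-\frac{x\cdot h_\lambda}\rho\Big)\le-\frac{d^2}{\rho^2}.$$
So the lemma applies to $\psi_3$ on $\Omega_2$ with $\tau_3=d(\ell^2-4)/4$.

Finally,
$$\mathcal A\psi_4\le\frac q{\rho^2}\,(q+2-d+x\cdot h_\lambda).$$
The second term of (D.1) vanishes on $\Omega_1$. On $\Omega_2$ it contributes $O(Hr_1^2/r_2^2)=O(d/\ell)$ to $x\cdot h_\lambda$. Hence $x\cdot h_\lambda\le\eta d/2$ on $\Omega\cap\{\rho\le c_\eta R\}$, for a fixed $c_\eta>0$. The lemma thus applies to $\psi_4$ on both sets, with
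$$\tau_4=q\log(c_\eta R/r_2)=\big((1-\eta)\gamma-o(1)\big)\,d\ell .$$

**Step 4: confinement.** With probability $1-o(1)$, the initial point satisfies $s\le1/8$ and $|\theta_0|\le2\sqrt d=O(R)$. It then lies either in $\Omega_1$ or in
$$\Omega_*=\{s<1/4,\ 3r_2\le\rho\le R\ell\}\subset\Omega_2 .$$

Suppose that it lies in $\Omega_1$, and let $t_1=\lceil d/\lambda\rceil$. On $\Omega_1$, the oscillation of $\psi_4$ is $\tilde O(d)$. By (D.2), each step from $\Omega_1$ contracts $e^{\psi_4}$ in expectation by a factor $\exp(-c\lambda d^2/r_2^2)$. Since $r_2^2=\tilde O(d)$, the chain survives in $\Omega_1$ for $t_1$ steps with probability $o(1)$.

By Lemma D.1 for $\psi_1$, the chain exits within $t_1$ steps at a point with $s\ge1/4$ with probability $O(d^4e^{-d/128})$. Every other surviving exit has $3r_2\le\rho\le4r_2$ and $s<1/4$, so it lands in $\Omega_*$.

On $\Omega_*$, the functions $e^{\psi_2},e^{\psi_3},e^{\psi_4}$ are all $o(1)$. At any point outside $\Omega_2$, one of $\psi_2,\psi_3,\psi_4$ is nonnegative. By the strong Markov property and Lemma D.1, the killed chain leaves $\Omega_2$ within $k$ further steps with probability at most
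$$o(1)+kd^3\big(e^{-\tau_2}+e^{-\tau_3}+e^{-\tau_4}\big).$$
This is $o(1)$, because $\log k\le(\gamma-\eta)d\ell$ and $\gamma-\eta<(1-\eta)\gamma$.

Adding the probability of killing, we obtain $\mathbb P(\theta_k\in\Omega)\to1$, whereas $\pi(\Omega)\to0$. The three families used in this appendix have a regular union, which completes the proof of Theorem 3. ∎

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

[2] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13, 2008.

[3] N. Brosse, A. Durmus, É. Moulines and S. Sabanis. The tamed unadjusted Langevin algorithm. *Stochastic Process. Appl.* 129, 2019.

[4] K. Chandrasekaran, D. Dadush and S. Vempala. Thin partitions: isoperimetric inequalities and sampling algorithms for some nonconvex families. arXiv:0904.0583.

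[5] V. Ferone, C. Nitsch and C. Trombetti. A remark on optimal weighted Poincaré inequalities for convex domains. *Rend. Lincei Mat. Appl.* 23, 2012.

[6] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.

[7] Y. He and C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.

[8] H. Lee, A. Risteski and R. Ge. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*, 2018.

[9] I. Lytras and P. Mertikopoulos. Tamed Langevin sampling under weaker conditions. arXiv:2405.17693.

[10] I. Lytras and A. Ntousis. Error estimates for tamed Euler and randomized Euler schemes for SDEs with locally Lipschitz drift with applications to non-logconcave sampling and optimization. arXiv:2605.24937.

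[11] Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion and M. I. Jordan. Sampling can be faster than optimization. *Proc. Natl. Acad. Sci. USA* 116, 2019.

[12] B. Muckenhoupt. Hardy's inequality with weights. *Studia Math.* 44, 1972.

[13] L. E. Payne and H. F. Weinberger. An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.* 5, 1960.

[14] M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.

[15] S. K. Stein. The symmetry function in a convex body. *Pacific J. Math.* 6, 1956.
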